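# A sharp local threshold for nonparametric estimation of integrated diffusion processes when almost all observations are outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated diffusion has an unknown Lipschitz drift $\mu$ and an unknown Lipschitz diffusion coefficient $\sigma$, bounded above and away from zero. It is observed at Poisson times of rate $\theta n^{2/5}$. These observations are mixed, without labels, with independent Poisson outliers of rate $n$, whose values have an unknown positive Lipschitz density $g$. We show that a universal constant $\lambda_c\in(0,4.5)$ divides the plane of positions $y$ and velocities $x$. Where $\sigma(x)g(y)<\theta^{5/2}/\lambda_c$, the path can be reconstructed. Where the opposite strict inequality holds, on a fixed horizon and away from time zero, deleting the genuine observations has a vanishing effect in total variation. If $\sigma(x_0)\sup g$ is below the threshold and the velocity crosses $x_0$, a local M-estimator of $\sigma(x_0)$ attains the cube-root rate in the number of genuine observations, up to logarithms. For stationary velocities and slowly growing horizons, the drift at such a point is estimated as accurately as by the kernel estimator based on a clean continuous record.

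*Keywords:* Integrated diffusion process, robust estimation, local M-estimator, phase transition, noise sensitivity.

*2020 MSC:* 62G35, 62M05, 60K35.

## 1. Introduction

Let $\zeta_t=(Y_t,X_t)$, $0\le t\le T$, solve

$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t, \tag{1.1}$$

where $B$ is a standard Brownian motion. The data $\omega$ are the unlabelled union of two independent sets of points in $[0,T]\times\mathbb R$:

- the *genuine observations* $(t,Y_t)$, made at the times of a Poisson process of rate $\kappa=\theta n^{2/5}$ that is independent of the path;
- the *outliers*, which form a Poisson process with intensity $ng(y)\,dt\,dy$, where $g$ is a probability density.

This is Huber contamination at Poisson sampling times, with a contamination fraction tending to one. We ask what can still be learned about the path and its coefficients.

Inference from clean observations of (1.1) is well developed. See [6, 8] for parametric models and [5, 15] for nonparametric ones. Wang and Tang [19] introduced local M-estimators to make the nonparametric methods robust. Their limit theorems concern uncontaminated data, and leave open how much contamination an estimator can withstand. Recent robust methods for diffusions [7, 14] are parametric and do not address a vanishing proportion of genuine data.

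The closest statistical result is due to Arias-Castro, Donoho and Huo [2]. They show that a Hölder-$\alpha$ curve among $n$ uniform points becomes detectable when it carries of order $n^{1/(1+\alpha)}$ points. For $\alpha=3/2$ this suggests our exponent. Their necessary and sufficient conditions differ by a constant factor, and they leave estimation open. Bayesian tracking of a diffusing target has been related to directed polymers in the physics literature [10, 13]. For lattice polymers, Junk and Lacoin [9] proved that the disorder transition is sharp.

In (1.1) the dynamics are nonlinear and unknown, and the outliers are not uniform. We prove that the transition is nevertheless sharp, local and universal: it depends only on the current value of $\sigma(X_t)g(Y_t)$, through the constant of a single Gaussian model. One trajectory can therefore disappear and reappear in the data. The main difficulty is the negative half, because the coefficients can be frozen only over very short times.

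Several ideas are borrowed. The tracker chains local tests, as in [2]. Lemma 3.5(ii) adapts a repeated-trials argument from [9]. Our use of thinning follows the theory of noise sensitivity [3], and the comparison of noise with erasure follows Samorodnitsky [16].

Section 2 gives the estimators and results, and Section 3 the lemmas and proofs. The results are asymptotic, and no simulations are reported.

## 2. Estimators and Asymptotic Results

### 2.1. The critical constant

Let $V_t=G_0+G_1t+\int_0^tB_u\,du$, where $G_0,G_1$ are standard normal and $G_0,G_1,B$ are independent. In the *Gaussian model*, $Q_{k,\lambda}$ is the law of a Poisson process on $[0,1]\times\mathbb R$ with intensity $\rho=k^{5/2}/\lambda$. The law $P_{k,\lambda}$ is obtained by adding the points $(t,V_t)$ at independent Poisson times of rate $k$. Define

$$\lambda_c=\inf\Big\{\lambda:\ \sup_{k>0}\|P_{k,\lambda}-Q_{k,\lambda}\|_{TV}=1\Big\},\qquad c_\theta=\frac{\theta^{5/2}}{\lambda_c}.$$

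The distance is nondecreasing in $\lambda$, since an observer can add outliers. Lemma 3.5 shows that $0<\lambda_c<4.5$. We call a state $(y,x)$ *opaque* if $\sigma(x)g(y)>c_\theta$. Throughout, $\ell=\log n$.

### 2.2. The estimators

**The tracker.** Fix $0<c<c_\theta$ and bounds $\underline\sigma\le\sigma\le\bar\sigma$. Reserve each observation independently with a probability $p>0$ so small that $\lambda=(1-p)^{3/2}\theta^{5/2}/c>\lambda_c$. The tracker uses only the unreserved observations.

Take $k$ and the test $\phi$ from Lemma 3.5(iii), with a small error level $\varepsilon$. Put $\rho=k^{5/2}/\lambda$, $b=k/((1-p)\kappa)$ and $m_n=\lceil3\ell\rceil$. Let $\hat g$ be the histogram, with bin width $1/\ell$, of the values observed before time $n^{-1/2}$. Cover $[0,T]$ by windows of $m_n$ consecutive blocks of length $b$. The last window may overlap its predecessor.

A *candidate* in a window consists of $s$ and $r$ from fixed fine grids of $[\underline\sigma,\bar\sigma]$ and $[0,\rho]$, and of points $z_0,\dots,z_{m_n-1}\in\mathbb Z^2$. The point $z_j$ represents the line with value $y_j=sb^{3/2}z_j^{(1)}$ at the start of block $j$ and slope $sb^{1/2}z_j^{(2)}$. With $\Gamma(u,v)=(u+v,v)$, we require

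$$|y_0|\le n,\quad |sb^{1/2}z_0^{(2)}|\le n^{1/10},\quad \sum_j|z_j-\Gamma z_{j-1}|_1\le C_0m_n,\quad \Big|r+\frac{\rho s\hat g(y_0)}c-\rho\Big|\le\eta. \tag{2.1}$$

To score block $j$, subtract its line from the data, rescale time to $[0,1]$, and divide heights by $sb^{3/2}$. The score is the mean of $\phi$ after an artificial Poisson process of intensity $r$ is added.

If some candidate has total score at least $m_n/2$, the tracker chooses one and *reports* its first line throughout the window, with value $\hat Y_t$ and slope $\hat X_t$. Otherwise it abstains. The constants $C_0,\varepsilon,\eta$ are fixed in the proof of Theorem 2.2.

**A local M-estimator of $\sigma(x_0)$.** We use the score

$$\psi(x)=(2x^4-9x^2+3)e^{-x^2/2}.$$

For a standard normal $\xi$,

$$\int\psi=0,\qquad \bar\psi(v):=\mathbb E\psi(v\xi)=\frac{3(1-v^2)}{(1+v^2)^{5/2}}. \tag{2.2}$$

The first identity cancels the outliers, and the second identifies the scale.

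Put $d=n^{-2/5}$, $h=(d/T)^{1/3}$ and $a_j=5jd$. Call $j$ *active* if $[a_j-\ell^2d,a_j+5d]\subset[0,T]$ and the tracker reports, at time $a_j-\ell^2d$, a line $\Lambda_j$ whose slope is within $h$ of $x_0$. For active $j$, consider the triples of reserved points $(t_i,y_i)$ with

$$t_i\in a_j+[(2i-2)d,(2i-1)d]\quad(i=1,2,3),\qquad |y_i-\Lambda_j(t_i)|\le\ell^4d^{3/2}\quad(i=1,2).$$

Let $U_j(s)$ be the sum of $\psi(\Delta/s)$ over these triples, where

$$\Delta=\sqrt{\frac3{t_3-t_1}}\left(\frac{y_3-y_2}{t_3-t_2}-\frac{y_2-y_1}{t_2-t_1}\right).$$

Then $\hat\sigma(x_0)$ is the smallest root of $\sum_{j\text{ active}}U_j(s)=0$ in $[\underline\sigma/2,2\bar\sigma]$, or $\bar\sigma$ if there is none.

**An estimator of $\mu(x_0)$.** Let $K$ be a Lipschitz density supported on $[-1,1]$, let $w$ be a bandwidth, and put $\tau=T/\lceil Tn^{1/10}\rceil$. Define

$$\hat\mu(x_0)=\frac{\sum_jK\big((\hat X_{j\tau}-x_0)/w\big)(\hat X_{(j+1)\tau}-\hat X_{j\tau})}{\tau\sum_jK\big((\hat X_{j\tau}-x_0)/w\big)},\qquad \tilde\mu(x_0)=\frac{\int_0^TK\big((X_t-x_0)/w\big)dX_t}{\int_0^TK\big((X_t-x_0)/w\big)dt}.$$

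The sums run over those $j$ for which the tracker reports at both times. The benchmark $\tilde\mu$ uses the whole uncontaminated velocity path.

### 2.3. Assumptions and asymptotic results

**(A1)** The functions $\mu,\sigma$ are Lipschitz, and $\underline\sigma\le\sigma\le\bar\sigma$ for constants $0<\underline\sigma<\bar\sigma$.

**(A2)** The density $g$ is positive and Lipschitz.

**(A3)** The horizon $T$ is fixed.

**(A4)** The process $X$ is stationary, with density $\pi$, and $\limsup_{|x|\to\infty}\mu(x)\operatorname{sgn}x<0$. Moreover, $T\to\infty$ and $T\le n^{1/25}$.

Conditions (A1) and (A2) always hold, while (A3) and (A4) are alternatives. The model and $\theta$ do not depend on $n$. For a time set $\mathcal T$, let $\omega^{\mathcal T}$ be the data with the genuine observations at times in $\mathcal T$ deleted.

**Theorem 2.1.** *Assume (A3). Let $\mathcal T\subset(0,T]$ be compact. Let $\mathcal E$ be any path event of positive probability on which $\zeta_t$ is opaque for all $t\in\mathcal T$. Then*

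$$\big\|\operatorname{Law}(\omega\mid\mathcal E)-\operatorname{Law}(\omega^{\mathcal T}\mid\mathcal E)\big\|_{TV}\to0 .$$

*If $\zeta_0$ has a density, $\mathcal T$ may contain $0$.*

Nothing is assumed about the path outside $\mathcal T$, where it may be visible.

**Theorem 2.2.** *Assume (A3) or (A4), and let $c<c_\theta$. With probability tending to one, the tracker reports at every $t$ with $\sigma(X_t)g(Y_t)\le c$, and all its reports satisfy*

$$|\hat Y_t-Y_t|\le C\ell^2n^{-3/5},\qquad|\hat X_t-X_t|\le C\ell n^{-1/5}.$$

*On outliers alone, it abstains everywhere with probability tending to one.*

Let $\mathcal C=\{\min_{t\le T}X_t<x_0<\max_{t\le T}X_t\}$.

**Theorem 2.3.** *Suppose that $\sigma(x_0)\|g\|_\infty<c<c_\theta$.*

*(i) Under (A3) or (A4), $(\hat\sigma(x_0)-\sigma(x_0))\mathbf 1_{\mathcal C}=O_P\big(\ell^{12}(\kappa T)^{-1/3}\big)$.*

*(ii) Under (A4), if $w\to0$ and $Tw\to\infty$, then $\hat\mu(x_0)-\tilde\mu(x_0)=o_P((Tw)^{-1/2})$. If also $Tw^3\to0$, then*

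$$\sqrt{Tw}\,\big(\hat\mu(x_0)-\mu(x_0)\big)\xrightarrow{D}N\Big(0,\ \frac{\sigma^2(x_0)}{\pi(x_0)}\int K^2\Big).$$

**Corollary 2.4.** *Assume (A3), and suppose that $\zeta_0$ has a positive density. Let $Q$ be the law of the outliers alone, and put $\iota=\min_{t\le T}\sigma(X_t)g(Y_t)$.*

*(i) If $P(\iota=c_\theta)=0$, then $\|\operatorname{Law}(\omega)-Q\|_{TV}\to P(\iota<c_\theta)$.*

*(ii) Suppose that $\sigma(x_0)\|g\|_\infty>c_\theta$. There are coefficients $\tilde\sigma$ satisfying (A1), arbitrarily close to $\sigma$ uniformly, such that no estimator of the diffusion coefficient at $x_0$ is consistent on $\mathcal C$ under both $\sigma$ and $\tilde\sigma$.*

**Remark 2.5.** The estimators use $\theta,\underline\sigma,\bar\sigma$, but not $\mu,\sigma,g$. The negative results hold even when $\mu$ and $g$ are known. We do not compute $\lambda_c$ or decide the case of equality.

## 3. Lemmas and Proofs

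Constants $C$ may change from line to line, and $a\lesssim a'$ means $a\le C\ell^Ca'$.

Let $F$ solve $F'=\sigma(F)$. The *auxiliary diffusion* $X_t=F(F^{-1}(X_0)+B_t)$ satisfies (1.1) with the bounded drift $\sigma\sigma'/2$. By Girsanov's theorem, its law on a bounded interval is equivalent to that of the true diffusion. For fixed $B$, its flow $\zeta_0\mapsto\zeta_t$ is a $C^1$ diffeomorphism. Lemmas 3.1 and 3.6 concern this process. Write $p_u$ for the transition density of $\zeta$, and $p_u^s$ for that density when $\sigma\equiv s$.

**Lemma 3.1.** *(i) We have $p_u\le Cp_u^C\le C'u^{-2}$. Given $\zeta_{t_0}$, the density of $(Y_{t_1},\dots,Y_{t_m})$, for $t_0<\dots<t_m$, is at most*

$$C^m\prod_{l=1}^mv_l^{-1}(v_l+v_{l-1})^{-1/2},\qquad v_l=t_l-t_{l-1},\quad v_0=0. \tag{3.1}$$

*(ii) Suppose that $|\sigma/s-1|\le\varepsilon$ on an interval, with $\varepsilon$ small. The transition density killed when $X$ leaves that interval is at most $(1+C\varepsilon)p_u^{s(1+C\varepsilon)}$.*

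*Proof.* By subtracting a line and scaling, take $u=1$, $\zeta_0=0$ and $F(0)=0$. Write

$$B_t=tG_1+\sqrt3\,t(1-t)G_2+\beta_t,$$

where $G$ is standard normal in $\mathbb R^2$ and $\beta$ is an independent Gaussian process with $\beta_1=\int_0^1\beta=0$. Put $Z=(X_1,\sqrt{12}(Y_1-X_1/2))$, which equals $G$ when $F$ is the identity.

Given $\beta$, the map $G\mapsto Z$ is a triangular bijection. Its diagonal derivatives are averages of $F'$. Also $|Z|^2\le C(|G|^2+\|\beta\|_\infty^2)$. Changing variables and using $\mathbb Ee^{a\|\beta\|_\infty^2}<\infty$ for small $a$ gives $p_u\le Cp_u^C$.

When $\sigma\equiv1$, the variance of $Y_{t_l}$ given $\zeta_{t_{l-2}}$ and $Y_{t_{l-1}}$ is $v_l^2v_{l-1}/4+v_l^3/3$. This bounds the successive conditional variances from below. Multiplying the transition bounds and integrating out the velocities gives (3.1).

For (ii), take $s=1$ and modify $\sigma$ outside the interval so that $|F'-1|\le\varepsilon$ everywhere. Then $|Z-G|\le C\varepsilon(|G|+\|\beta\|_\infty)$, so $|Z|^2\le(1+C\varepsilon)|G|^2+C\varepsilon\|\beta\|_\infty^2$. The same change of variables proves the claim. □

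Let $\nu$ be a finite signed measure on paths, with total mass $\nu(1)$, under which $(Y_{t_1},\dots,Y_{t_m})$ has density $\nu_t$. By the Mecke formula [11], the corresponding density of the data on a time set $A$, relative to the outlier law $Q$, is

$$L_\nu(A)=e^{-\kappa|A|}\sum_{m\ge0}\ \sum_{\substack{(t_l,y_l)\in\omega,\ t_l\in A\\ t_1<\dots<t_m}}\frac{\kappa^m\nu_t(y)}{\prod_lng(y_l)}. \tag{3.2}$$

Norms of such functions are taken under $Q$. Let $E_S$ integrate out the points with times in $S$, so that $E_SL_\nu(A)=L_\nu(A\setminus S)$. For a set $\mathcal U$ of increasing $m$-tuples of times, put

$$L^m_\nu(\mathcal U)=\int_{t\in\mathcal U}\kappa^m\nu_t(y)\prod_l\frac{\omega(dt_l\,dy_l)-ng(y_l)\,dt_l\,dy_l}{ng(y_l)}.$$

Expanding the product shows that $L_\nu(A)=\nu(1)+\sum_{m\ge1}L_\nu^m(\mathcal U_m)$ in $L^1$, where $\mathcal U_m$ contains all increasing $m$-tuples in $A$.

**Lemma 3.2.** *Suppose that $|\nu|(1)\le1$, that $|\nu_t|$ obeys (3.1), and that $ng\ge\kappa^{5/2}/\lambda$ along the paths charged by $\nu$. Let $0<r<1$ and $\kappa D\ge1$, and suppose that all times in $\mathcal U$ lie in $[t_0,t_0+D]$. With constants depending on $\lambda$:*

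*(i) $\|L_\nu^m(\mathcal U)\|_{3/2}^{3/2}\le C^m(\kappa D)^{m/4}/\Gamma(1+m/4)$.*

*(ii) If $t_1\ge t_0+rD$ on $\mathcal U$, then $\|L_\nu^m(\mathcal U)\|_{5/3}\le r^{-2}C^m(\kappa D)^{-1/24}$.*

*(iii) If moreover $m\ge2$ and $t_m-t_1\le2/\kappa$ on $\mathcal U$, then $\|L_\nu^m(\mathcal U)\|_{3/2}^{3/2}\le r^{-1}C^m/\Gamma(1+(m-1)/4)$.*

*Proof.* For $0<\vartheta\le1$, the absolute moment of order $1+\vartheta$ of a compensated Poisson integral is at most twice the expected integral of that power of the absolute integrand. This is the martingale form of the von Bahr–Esseen inequality [18]. Iterating it and using $\int|\nu_t|^{1+\vartheta}\le\|\nu_t\|_\infty^\vartheta$ gives

$$Q|L_\nu^m(\mathcal U)|^{1+\vartheta}\le\big(C\lambda^\vartheta\kappa^{1-3\vartheta/2}\big)^m\int_{\mathcal U}\prod_lv_l^{-\vartheta}(v_l+v_{l-1})^{-\vartheta/2}\,dt. \tag{3.3}$$

Take $\vartheta=1/2$. The integrand is at most $\prod_lv_l^{-3/4}$. In case (iii) it is also at most $v_1^{-1}(2/\kappa)^{1/4}\prod_{l\ge2}v_l^{-3/4}$. Dirichlet's integral gives (i) and (iii).

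For (ii), take $\vartheta=2/3+1/(18m)$ and rescale time by $D$. This produces the factor $(\kappa D)^{-1/12}$. Insert $v_m^{-1/12}\ge1$ and integrate $v_m,\dots,v_2$ in turn, using

$$\int_0^\infty v^{-\vartheta-\gamma}(v+v')^{-\vartheta/2}dv=\mathrm B(1-\vartheta-\gamma,\gamma')\,(v')^{-\gamma'},\qquad\gamma'=\gamma+\tfrac32\vartheta-1.$$

The exponent $\gamma$ stays in $[1/12,1/6]$, so both arguments of the beta function are at least $1/12$. The last integral, over $v_1\in[r,1]$, is at most $r^{-2}$. □

The noise operator $\mathsf N_s$ keeps each point with probability $s$ and adds fresh outliers of intensity $(1-s)ng$. It changes the rate $\kappa$ in $L_\nu$ to $s\kappa$, multiplies $L_\nu^m$ by $s^m$, and commutes with every $E_S$. Write $\mathsf N_s^S$ for the operator acting only at times in $S$.

**Lemma 3.3.** *(i) For $0<s_0<s_1<1$ there is $\varpi\in(0,1)$, depending only on $s_0,s_1$, such that for $5/4\le q\le2$,*

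$$\|\mathsf N_{s_1}f\|_q\le\|f\|_q^{1-\varpi}\|\mathsf N_{s_0}f\|_q^{\varpi}.$$

*(ii) Let $\Phi(x)=x\log x$ and $s=1-1/N$, with $N\ge2$ an integer. For every density $f$,*

$$Q\Phi(\mathsf N_s^Sf)\le s\,Q\Phi(f)+(1-s)\,Q\Phi(E_Sf).$$

*Proof.* (i) Stein's theorem [17, Chapter III] states that a symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^q$ in the sector $|\arg t|<\frac\pi2(1-|2/q-1|)$. Hence $\log\|\mathsf N_{e^{-t}}f\|_q$ is subharmonic, and at most $\log\|f\|_q$, for $|\arg t|<\pi/6$. On the ray $[-\log s_0,\infty)$ it is at most $\log\|\mathsf N_{s_0}f\|_q$. Take for $\varpi$ the harmonic measure of this ray in the slit sector, seen from $-\log s_1$.

(ii) After conditioning on the points outside $S$, it suffices to show that $\mathsf N_s$ contracts relative entropy by the factor $s$. Colour the points independently and uniformly with $N$ colours. This preserves relative entropy, and the colour classes are independent under $Q$. By Han's inequality for relative entropy [4, Chapter 4] and symmetry, discarding one class leaves at most the fraction $1-1/N$ of it. Forgetting colours and adding outliers cannot increase it. □

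**Lemma 3.4.** *For $1\le q<2$, operators $S_i:\ell_\infty^{d_i}\to L^q$ satisfy $\|S_1\otimes\dots\otimes S_m\|_{\infty\to q}\le C^m\prod_i\|S_i\|$.*

*Proof.* The Grothendieck–Krivine inequality [12, Theorem 1.f.14] gives

$$\Big\|\big(\textstyle\sum_k|S_if_k|^2\big)^{1/2}\Big\|_q\le K_G\|S_i\|\,\Big\|\big(\sum_k|f_k|^2\big)^{1/2}\Big\|_\infty. \tag{3.4}$$

The last norm is at most $(\sum_k\|f_k\|_\infty^2)^{1/2}$. Maurey's factorization theorem [1, Section 7.1] therefore gives a probability density $\varrho$ such that

$$\int|S_2f|^2\varrho^{1-2/q}\le K_G^2\|S_2\|^2\|f\|_\infty^2 .$$

The Hilbert norm defined by the left side dominates the $L^q$ norm. Apply (3.4) for $S_1$ to the Hilbert-valued function $x\mapsto S_2f(x,\cdot)$. This gives $\|S_1\otimes S_2\|\le K_G^2\|S_1\|\|S_2\|$, and induction finishes the proof. □

**Lemma 3.5.** *Let $W=dP_{k,\lambda}/dQ_{k,\lambda}$.*

*(i) We have $0<\lambda_c<4.5$.*

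*(ii) For $\lambda'<\lambda_c$ and $1\le q<3/2$, $\|W\|_q$ is bounded uniformly in $k$ and $\lambda\le\lambda'$.*

*(iii) For $\lambda>\lambda_c$ and $\varepsilon>0$, there are $k,H$ and a test $\phi\in[0,1]$ that depends only on the points in $[0,1]\times[-H,H]$ and has the following properties. Its mean is at most $\varepsilon$ under $Q_{k,\lambda}$. For every $z\in[-1,1]^2$, its mean is at least $1-\varepsilon$ under $P_{k,\lambda}$ given $(G_0,G_1)=z$.*

*Proof.* (i) Formulas (3.1)–(3.3) apply with $t_0=-1$ and with $\rho$ in place of $ng$. For $\vartheta=2/3$, the integration in Lemma 3.2(ii) bounds (3.3) by $(C\lambda^{2/3})^m$. Thus $\|W-1\|_1\le1$ for all $k$ when $\lambda$ is small, and $\lambda_c>0$.

For the upper bound, keep in (3.2) only the term consisting of all genuine points. Linear extrapolation bounds the successive conditional variances by $v_l^2(v_l+v_{l-1})/3$ for $l\ge3$. The $kv_l$ are the spacings of a unit-rate Poisson process. With $\gamma$ denoting Euler's constant, the law of large numbers gives

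$$k^{-1}\log W\ge\log\lambda-2+\tfrac32\gamma-\tfrac12\log(2\pi/3)-o_P(1)$$

under $P_{k,\lambda}$. Hence $\lambda_c\le e^{2-3\gamma/2}\sqrt{2\pi/3}<4.5$.

(ii) The total variation distances in question are at most $1-3\varepsilon$ for some $\varepsilon>0$. Let $\mathcal A$ be an event with $P_{k,\lambda}(\mathcal A)=a>0$, and let $f(z)$ be its probability given the initial state $z$. Put $R=2/\sqrt a$ and

$$f^*(z)=\max\{f(z-z'):\ z'\in\mathbb Z^2,\ |z-z'|\le R\}.$$

This function is periodic. Since $P(|(G_0,G_1)|>R)\le a/2$, we have $\int_{[0,1]^2}f^*\ge a/C$.

Rescale the model $(2Nk,\lambda)$ to the time interval $[0,2N]$. Its genuine rate becomes $k$, its outlier intensity becomes $\rho$, and its path is an integrated standard Brownian motion. For $j\le N$ and $z'\in\mathbb Z^2$, test whether the data on $[2j-1,2j]$ belong to $\mathcal A$ after the line $z'$ is subtracted.

Given the past at time $2j-2$, the state at time $2j-1$ has a density modulo $\mathbb Z^2$ that is bounded below. So, with conditional probability at least $a/C$, some $z'$ within $R$ of that state succeeds. Choose $N=\lceil C_1/a\rceil$. If $C_1,C_2$ are large, then with probability at least $1-2\varepsilon$ a success occurs with

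$$z'\in[-C_2N^{3/2},C_2N^{3/2}]\times[-C_2N^{1/2},C_2N^{1/2}].$$

This event must have probability at least $\varepsilon$ for outliers alone. Subtracting a line preserves their law, so $CN^3Q_{k,\lambda}(\mathcal A)\ge\varepsilon$. Thus $P_{k,\lambda}(\mathcal A)^3\le CQ_{k,\lambda}(\mathcal A)$. Taking $\mathcal A=\{W>x\}$ gives $Q_{k,\lambda}(W>x)\le Cx^{-3/2}$.

(iii) Choose $k$ and a test with both errors at most $\varepsilon'$. By approximation, we may assume that it depends on a bounded box. Before applying it, add to the data an independent line with standard normal coefficients $G'$. The null law is unchanged. The initial state $z$ becomes $z+G'$, so by the Cauchy–Schwarz inequality the other error is at most $(e^{|z|^2}\varepsilon')^{1/2}$. Average over $G'$, setting the test to zero when $|G'|$ is large. Then take $\varepsilon'$ small. □

We now pass from the Gaussian model to the nonlinear one. Fix a compact set $\mathcal K$ of opaque states and a number $\lambda_1$ with $\theta^{5/2}/\min_{\mathcal K}\sigma g<\lambda_1<\lambda_c$. Until the end of the proof of Theorem 2.1, $\kappa$ may be any rate satisfying

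$$\theta^{5/2}n\le\kappa^{5/2}\le\lambda_1n\min_{\mathcal K}\sigma g. \tag{3.5}$$

A path is *good* on an interval if it stays in $\mathcal K$ and satisfies $|X_t-X_{t'}|\le\ell\sqrt{|t-t'|\vee n^{-1}}$ there. After a time $D\ge1/n$, the good paths from a given state end in a box of area $\lesssim D^2$.

Let $I$ be an interval whose length lies between two positive constants. For a small $\delta>0$ and an integer $J$, put

$$M=\lfloor n^{(2/5-\delta)/J}\rfloor,\qquad u_j=|I|M^{j-J}.$$

Thus $\kappa u_0\asymp n^\delta$. Partition $I$ into *blocks* of length $u_j$ at each level $0\le j<J$, and erase some blocks.

A *run of level $j$* is a component of what remains after removing the erased blocks of levels at least $j$. Its *children* are the runs of level $j-1$ that it contains. For a run $A$, let $A^\circ$ be the union of the level-zero runs in $A$. The erasure pattern is *regular* if every run of level $j$ has length at most $\ell^2u_j$.

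A run is *interior* if it touches neither endpoint of $I$. An interior run of level $j$ has erased gaps of length at least $u_j$ on both sides. Put $\tau_A=\inf A-u_j/2$. Let $P_{A,z}$ be the law of the path on $[\tau_A,\sup A]$, started from $z$ and restricted to good paths. Define

$$\alpha_j=\sup\big\{\|L_\nu(A^\circ)-\nu(1)\|_q:\ A\text{ interior of level }j,\ z\in\mathcal K,\ |\nu|\le P_{A,z}\big\}.$$

**Lemma 3.6.** *There are $\delta\le10^{-3}$, $J$, $q\in(5/4,3/2)$ and $\chi>0$ such that $\alpha_j\lesssim n^{-\chi}$, uniformly over $j$, regular patterns, intervals $I$ as above and rates (3.5).*

*Proof.* Fix $s_1<1$ with $\lambda_1s_1^{-5/2}<\lambda_c$. Choose $s_0<s_1$ so small that the bounds of Lemma 3.2(ii) at rate $\kappa/s_1$, multiplied by $s_0^m$, are summable. Let $\varpi$ be given by Lemma 3.3(i). Set

$$\delta=\varpi/1000,\qquad\chi=\varpi\delta/24,\qquad3-2q=\chi/4,$$

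and choose $J$ so large that $M^3\le n^{\chi/4}$. Fix $A,z,\nu$ as in the definition of $\alpha_j$.

*Step 1: short runs.* Suppose that $u_j\le n^{-3/10}$, and work first at rate $\kappa/s_1$. Along good paths from $z=(y,x)$, the relative variation of $\sigma$ is at most some $\varepsilon\lesssim\sqrt{u_j}$. Also $g\ge g_0=(1-o(1))g(y)$ there.

By Lemma 3.1(ii), $|\nu_t|$ is at most $(1+C\varepsilon)^m$ times a Gaussian density. In (3.2), this factor can be absorbed by multiplying the rate by $1+C\varepsilon$. The cost is $e^{C\varepsilon\kappa|A|}=1+o(1)$. Moreover, (3.2) for $g$ is the conditional mean of (3.2) for $g_0$, after each point in the relevant region is kept with probability $g_0/g$.

Subtract the mean line and rescale an interval of length $\ell^2u_j$, starting at $\inf A$, to $[0,1]$. The initial density of the Gaussian path is then $\lesssim$ the standard normal density. The parameter $\lambda$ is at most $\lambda_1s_1^{-5/2}+o(1)$. Conditional expectations contract $L^q$, so Lemma 3.5(ii) gives

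$$\|L_\nu(A^\circ)\|_q\lesssim1\qquad\text{at rate }\kappa/s_1. \tag{3.6}$$

By Lemma 3.2(ii), $\|\mathsf N_{s_0}(L_\nu(A^\circ)-\nu(1))\|_q\lesssim(\kappa u_j)^{-1/24}$. Lemma 3.3(i) now gives $\alpha_j\lesssim n^{-\chi}$ at rate $\kappa$.

From now on let $u_j>n^{-3/10}$, and assume the lemma at lower levels. For a run $A'$ of positive level and a set $U$ of its children, put

$$L_\nu^U=\prod_{S\in U}(\mathrm{Id}-E_S)\,L_\nu\Big(\bigcup_{S\in U}S^\circ\Big),\qquad R_\nu(A')=\sum_{|U|\ge2}L_\nu^U.$$

Expanding successively over children gives

$$L_\nu(A^\circ)-\nu(1)=\sum_{\substack{A'\subset A\\ \text{of level }1,\dots,j}}R_\nu(A')+\Sigma_\nu,\qquad \Sigma_\nu=\sum_{\substack{A'\subset A\\ \text{of level }0}}\big(L_\nu(A')-\nu(1)\big). \tag{3.7}$$

*Step 2: products.* Let $A'$ have level $i\ge1$. Let $|\nu'|$ be dominated by the law of good paths started from any state at time $\inf A'-u_{i-1}/2$. Consider the pieces of the path on $[\tau_S,\sup S]$ for $S\in U$.

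Consecutive pieces are separated by a time $v\ge u_{i-1}/2$. The transition density across this gap is at most $Cv^{-2}$. Given the start of one piece, the start of the next lies in a box of area $\lesssim v^2$. Hence the marginal of $|\nu'|$ on the pieces is at most $(C\ell^C)^{|U|}$ times a probability mixture of product measures $\bigotimes_SP_{S,z_S}$.

Apply Lemma 3.4 to the operators $f\mapsto L_{fP_{S,z_S}}(S^\circ)-P_{S,z_S}(f)$, whose norms are at most $\alpha_{i-1}$. The lemma extends to all bounded $f$ by approximation on finite product partitions, continuity in $L^1$, and Fatou's lemma. Thus $\|L_{\nu'}^U\|_q\le(C\ell^C\alpha_{i-1})^{|U|}$. Since $A'$ has at most $\ell^2M$ children, these bounds have sum $\lesssim M^2n^{-2\chi}$ over $|U|\ge2$.

*Step 3: averaging over position and velocity.* Let $A'\subset A$ have level $i$, and let $S_1,S_2\subset A'$ be intervals at distance at least $v$, where $v\le u_i$. Let $f_\nu$ be obtained from $L_\nu(A')$ by applying $(\mathrm{Id}-E_{S_1})(\mathrm{Id}-E_{S_2})$ and a fixed linear combination of operators $E_S$. Let $\tau'\in[\inf A'-u_i,\inf A']$ satisfy $\tau'-\tau_A\ge u_j/4$.

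Suppose that $\|f_{\nu'}\|_q\le\beta$ whenever $|\nu'|$ is dominated by a law of good paths started at time $\tau'$. We claim that

$$\|f_\nu\|_q\lesssim\beta\,\frac{u_i}v\Big(\frac{u_i}{u_j}\Big)^{2-2/q}. \tag{3.8}$$

Split $\nu=\sum_e\nu_e$ according to the cell $e$, of size $u_i^{3/2}\times u_i^{1/2}$, that contains $\zeta_{\tau'}$. By Lemma 3.1, the cell probabilities satisfy $m_e\le C(u_i/u_j)^2$. The Markov property gives $\|f_{\nu_e}\|_q\le m_e\beta$.

During $A'$, the good paths from $e$ lie in a straight tube $\mathcal R_e$ of width $\lesssim u_i^{3/2}$. Therefore $f_{\nu_e}$ is fixed by the orthogonal projection

$$\Pi_e=Q[\,\cdot\mid\omega\cap\mathcal R_e]\,(\mathrm{Id}-E_{S_1})(\mathrm{Id}-E_{S_2}).$$

We have $\Pi_e\Pi_{e'}=0$ unless the two tubes meet during both $S_1$ and $S_2$. For a given $e$, this leaves $\lesssim(u_i/v)^2$ cells $e'$. So the map $(f_e)\mapsto\sum_e\Pi_ef_e$ has norm $\lesssim u_i/v$ from $\ell_2(L^2)$ to $L^2$. Its norm from $\ell_1(L^1)$ to $L^1$ is at most $4$. The Riesz–Thorin theorem and $\sum_em_e^q\le(\max_em_e)^{q-1}$ prove (3.8).

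There are $\lesssim u_j/u_i$ runs of level $i$ in $A$. Their terms are independent and centred under $Q$, so $\|\sum f\|_q^q\le2\sum\|f\|_q^q$ by [18]. Summing over these runs thus replaces the last factor of (3.8) by $(u_j/u_i)^{3/q-2}\le n^{3-2q}$.

Apply (3.8) to each $L_\nu^U$, with $v=u_{i-1}$ and the bound from Step 2. Sum over $U$, then over runs and levels. The first sum in (3.7) has norm

$$\lesssim M^3n^{3-2q}n^{-2\chi}\le n^{-\chi}.$$

*Step 4: the term $\Sigma_\nu$.* Work first at rate $\kappa/s_1$. Cut each level-zero run into $\lesssim n^\delta$ intervals with lengths in $[1/(2\kappa),1/\kappa]$. Classify the terms $L_\nu^m$ by the intervals $S_1,S_2$ that contain $t_1$ and $t_m$.

The terms with equal or adjacent intervals have total norm $\lesssim1$ over all of $A$. This follows from Lemma 3.2(ii) for $m=1$ and Lemma 3.2(iii) for $m\ge2$.

For any other pair, the terms add up to $(\mathrm{Id}-E_{S_1})(\mathrm{Id}-E_{S_2})L_\nu([\inf S_1,\sup S_2])$. By (3.6), estimate (3.8) applies with $\beta\lesssim1$ and $v=1/(2\kappa)$. There are $\lesssim n^{2\delta}$ pairs in each run. Summing as in Step 3 gives

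$$\|\Sigma_\nu\|_q\lesssim n^{3\delta+3-2q}.$$

Lemma 3.2(ii) also gives $\|\mathsf N_{s_0}\Sigma_\nu\|_q\lesssim(\kappa u_j)^{-1/24}\lesssim n^{-1/240}$. By Lemma 3.3(i), at rate $\kappa$,

$$\|\Sigma_\nu\|_q\lesssim n^{3\delta+3-2q-\varpi/240}\le n^{-\chi}.$$

This completes the induction, which has a bounded number of steps. □

**The proof of Theorem 2.1.** *Reductions.* Multiplied by $P(\mathcal E)$, the assertion is linear in $\mathbf 1_{\mathcal E}$. By approximation it then extends to integrable path densities supported on the opaque event. So it suffices to treat the auxiliary diffusion.

We may extend the observation period beyond $T$. If $\zeta_0$ has a density, the path law is absolutely continuous with respect to that of a process started at time $-1$ with a positive density. So we may assume that $\mathcal T$ is interior to the observation period.

After decomposing $\mathcal E$ into countably many events, we may also assume that on $\mathcal E$ the path is uniformly bounded and lies in a compact opaque set $\mathcal K$ throughout a fixed neighbourhood of $\mathcal T$.

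In law, deleting the genuine observations on a time set is the same as resampling its data from $Q$. It is therefore enough to treat one closed interval $I_2$ in the interior of an interval $I_0$ on which $\zeta\in\mathcal K$. Indeed, finitely many such intervals cover $\mathcal T$, the errors of their resampling kernels add, and a further resampling on $\mathcal T$ changes nothing. Finally, the modulus condition in the definition of good paths holds with probability tending to one. We condition on it as well as on $\mathcal E$.

*Conditional entropy.* For an interval $I$, let $\mathsf H_\kappa(I)$ be the expected relative entropy, with respect to $Q$, of the conditional law of the data in $I$ given the data outside $I$. By the chain rule it increases with $I$. For a nonnegative $L$ with mean $a>0$, Jensen's inequality gives

$$Q\big[L\log(L/a)\big]\le\frac q{q-1}\,a\log\frac{\|L\|_q}a\le5\|L-a\|_q. \tag{3.9}$$

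By Lemma 3.2(i), the likelihood ratio of all the data has $L^{3/2}$ norm at most $e^{C\kappa}$. Hence $\mathsf H_\kappa(I)\le Cn^{2/5}$.

*Replacing noise by erasure.* Let $I_2\subset I\subset I_0$. Put $s=(1-1/N)^J$, with $N$ so large that the rate $\theta n^{2/5}/s^2$ satisfies (3.5). Erase every block of every level independently with probability $1/N$.

Apply Lemma 3.3(ii) to one block after another, conditionally on the data outside $I$. Applying noise to those outside data only reduces the conditional relative entropy. It follows that $\mathsf H_{s\kappa}(I)$ is at most the average, over erasure patterns, of the conditional relative entropy at rate $\kappa$ of the data in $I^\circ$ given the data outside $I$. Irregular patterns have probability at most $Jn(1-1/N)^{\ell^2}$, so they contribute $o(1)$.

For a regular pattern, $I^\circ$ consists of at most two level-zero runs at the endpoints and the sets $A^\circ$ of $\lesssim M$ maximal interior runs. Let $I'$ be $I$ shortened by $n^{-1/3}$ at each end. The endpoint runs lie in $I\setminus I'$. Taken first in the chain rule, they contribute at most $\mathsf H_\kappa(I)-\mathsf H_\kappa(I')$.

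Now let $A$ be an interior run of level $j$. Its contribution can only increase if we condition on the whole path outside $(\tau_A,\sup A+u_j/2)$. Let $z,z'$ be the states at the ends of that interval. Disintegrate with respect to the past path, Lebesgue measure in $z'$, and the future path started from $z'$.

The resulting measure on the path in $[\tau_A,\sup A]$ is at most $Cu_j^{-2}P_{A,z}$, by Lemma 3.1. It vanishes unless $z'$ lies in a box of area $\lesssim u_j^2$. By (3.9) and Lemma 3.6, the contribution of $A$ is $\lesssim n^{-\chi}$. Therefore, uniformly in $I$,

$$\mathsf H_{s\kappa}(I)\le\mathsf H_\kappa(I)-\mathsf H_\kappa(I')+o(1). \tag{3.10}$$

*Conclusion.* Choose an interval $I_1$ strictly between $I_2$ and $I_0$. Average (3.10) over a chain of order $n^{1/3}$ successively shortened intervals between $I_0$ and $I_1$. The right side telescopes, giving

$$\mathsf H_{s\kappa}(I_1)\le Cn^{-1/3}\mathsf H_\kappa(I_0)+o(1).$$

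Repeating this between $I_1$ and $I_2$ gives $\mathsf H_{s^2\kappa}(I_2)\le Cn^{2/5-2/3}+o(1)\to0$. Take $s^2\kappa=\theta n^{2/5}$ and apply Pinsker's inequality. □

**The proof of Theorem 2.2.** With probability tending to one, $\|\hat g-g\|_\infty=o(1)$, $\sup|X|\le n^{1/20}$, $\sup|Y|\le n/2$, and

$$|X_t-X_{t'}|\le C\sqrt{\ell\,(|t-t'|\vee n^{-1})}\qquad\text{for }|t-t'|\le n^{-1/10}. \tag{3.11}$$

Under (A4) the bound on $X$ follows from stationarity and second moments. The modulus follows from the exponential martingale inequality.

*Constants.* For a given $s$, the *true chain* consists of the lattice points nearest to the rescaled true states. Its increments $z_j-\Gamma z_{j-1}$ consist of bounded rounding errors, drift terms that are $o(1)$, and stochastic integrals. The conditional exponential moments of these integrals are bounded in terms of $\bar\sigma/\underline\sigma$. So there is a $C_0$, depending only on this ratio, such that the third condition in (2.1) fails for the true chain, on the event above, with probability at most $e^{-m_n}$.

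At most $e^{(C_0+2)m_n}$ sequences of increments satisfy that condition, because $\sum_{z\in\mathbb Z^2}e^{-|z|_1}<e^2$. Choose $\varepsilon$ with $2(2\varepsilon)^{1/4}\le e^{-C_0-3}$. By Chernoff's bound, adapted variables $\xi_j\in[0,1]$ with conditional means at most $2\varepsilon$ then satisfy

$$P\Big(\sum_{j<m_n}\xi_j\ge m_n/4\Big)\le e^{-(C_0+3)m_n}. \tag{3.12}$$

The constants $k,H$ are now fixed. Suppose that the outlier intensity in the test box is within $3\eta$ of $\rho$. Then the outliers there are within $O(\eta)$, in total variation, of those of the Gaussian model. Suppose also that $|\sigma(X)/s-1|\le\eta$ and $|X|\le n^{1/20}$ at the start of a block. By Girsanov's theorem and Lemma 3.1(ii), the rescaled genuine points are then within $O(\eta)+o(1)$ of their Gaussian counterparts. Choose $\eta$ so that the corresponding errors of $\phi$ are at most $2\varepsilon$ for large $n$. Then choose the grids fine enough for this $\eta$.

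*Reports exist.* Suppose that a window contains a time $t$ with $\sigma(X_t)g(Y_t)\le c$. Choose a grid value $s\le\sigma(X_t)$ close to $\sigma(X_t)$. Choose $r$ within $\eta/2$ of $\rho(1-sg(Y_t)/c)\ge0$. The true chain is then a candidate, and the preceding conditions hold in all its blocks.

For each fixed window and each fixed $(s,r)$, apply (3.12) to one minus the score, multiplied by the indicator of these conditions at the start of the block. A union bound shows that all the required candidates are accepted with probability tending to one.

*Reports are accurate.* Fix a chain satisfying (2.1), with $g$ in place of $\hat g$ and $2\eta$ in place of $\eta$. Its scores computed from the outliers alone are independent, with means at most $2\varepsilon$. There are $O(n^{5/2})$ choices of window and $(s,r,z_0)$. By (3.12), with probability tending to one, every candidate scores less than $m_n/4$ on the outliers alone. This proves the last assertion of the theorem.

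It also shows that an accepted candidate has a genuine point in at least $m_n/4$ of its test boxes. By (2.1), these boxes lie within $Cm_n^2b^{3/2}$ of its first line. By (3.11), the path lies within $Cm_n^2b^{3/2}$ of its initial tangent. The two lines are therefore this close at two times at least $(m_n/4-2)b$ apart. Their slopes differ by $O(m_nb^{1/2})$, and their values differ by $O(m_n^2b^{3/2})$ throughout the window. Together with (3.11), this gives the stated bounds. □

**The proof of Theorem 2.3.** We use two standard consequences of the occupation formula. Under (A3), $X$ has a continuous occupation density, which is almost surely positive at $x_0$ on $\mathcal C$. Under (A4), $(Tw)^{-1}\int_0^Tf((X_t-x_0)/w)dt\to\pi(x_0)\int f$ in probability as $w\to0$, for bounded compactly supported $f$. We may assume that (3.11) and the conclusions of Theorem 2.2 hold. In particular, the tracker reports whenever $X$ is near $x_0$.

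(i) If $j$ is active, then $|X-x_0|\le2h$ on $[a_j,a_{j+1}]$. Apart from $O(\ell^2)$ indices at the ends, $j$ is active whenever $|X-x_0|\le h/2$ somewhere on that interval. So the number $N$ of active indices is $O_P(h^{-2})$, and $1/N=O_P(h^2)$ on $\mathcal C$. On an active interval,

$$|Y_t-\Lambda_j(t)|=O(\ell^{7/2}d^{3/2}). \tag{3.13}$$

Condition on the path and the unreserved data. The $U_j$ are then independent. The mean of $U_j(s)$ is a sum of eight integrals, according to which of the three points are genuine. The term with three genuine points is $(p\theta)^3\Psi_j(s)$, where $\Psi_j(s)$ is the average of $\psi(\Delta/s)$ over the three times, evaluated on the true path.

In every other term, integrate first over the value of the last outlier. With $e_i=y_i-\Lambda_j(t_i)$, we have

$$|\Delta|\asymp d^{-3/2}\,|e_2-ae_1-(1-a)e_3|,\qquad a=\frac{t_3-t_2}{t_3-t_1}\in[\tfrac14,\tfrac34].$$

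The third point has no tube constraint. If the last outlier is the first or second point, (3.13) shows that violating its constraint forces $|\Delta|\ge\ell^4/C$. That constraint can thus be removed at a superpolynomially small cost.

Since $\int\psi=0$ and $g$ is Lipschitz, the integral over this outlier is $O(nd\cdot d^3)=O(d^{3/2})$. Each remaining point contributes mass $O(\ell^4)$. Hence the conditional mean of $U_j(s)$ is

$$(p\theta)^3\Psi_j(s)+O(\ell^8d^{3/2}).$$

The relevant Poisson counts have means $O(\ell^4)$, and third points farther than $C\ell^4d^{3/2}$ from $\Lambda_j$ contribute negligibly. So $U_j(s)$ and $U_j'(s)$ have conditional second moments $O(\ell^{24})$. By the inequality $\sup f^2\le C\int(f^2+f'^2)$, the centred sum of the $U_j$ is $O_P(\ell^{12}/h)$ uniformly in $s$.

On the true path, $\Delta=\int\varphi\,dX$ for a triangular function $\varphi$ with $\int\varphi^2=1$. For active $j$, the mean of $\Psi_j(s)$ given the past at time $a_j$ is therefore $\bar\psi(\sigma(x_0)/s)+O(h)$. Activity is determined by time $a_j$, because $m_nb<\ell^2d$. The functions $\Psi_j,\Psi_j'$ are bounded, so Lenglart's inequality shows that the associated martingale is $O_P(1/h)$ uniformly in $s$. On $\mathcal C$ we obtain, uniformly in $s$,

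$$\frac1{(p\theta)^3N}\sum_{j\text{ active}}U_j(s)=\bar\psi(\sigma(x_0)/s)+O_P(\ell^{12}h).$$

By (2.2), the leading term has a unique zero, which is simple, at $s=\sigma(x_0)$. This proves (i).

(ii) We have $w\gg n^{-1/25}\gg\sqrt{\tau\ell}$ and $(Tw)^{-1/2}\ge n^{-1/50}$ for large $n$. Only $O_P(Tw/\tau)$ terms contribute to $\hat\mu$. Replacing $\hat X$ by $X$ changes each term of the numerator by $O(\ell n^{-1/5})$. It changes the denominator by a relative amount $O_P(\ell n^{-1/5}/w)$. The estimator therefore changes by $O_P(\ell n^{-1/10})$.

Put $K_t=K((X_t-x_0)/w)$. Then

$$\tilde\mu(x_0)-\mu(x_0)=\frac{\int K_t(\mu(X_t)-\mu(x_0))\,dt+\int K_t\sigma(X_t)\,dB_t}{\int K_t\,dt}.$$

The discrete estimator based on $X$ has the same form, with $K_t$ frozen at the last grid time. By (3.11), freezing changes $K_t$ by at most $Cw^{-1}\sqrt{\tau\ell}\,\mathbf 1\{|X_t-x_0|\le2w\}$. The ratio thus changes by $O_P(\sqrt{\tau\ell})+o_P((Tw)^{-1/2})$, which proves the first assertion. The drift term in the ratio is $O(w)$, so the martingale central limit theorem gives the second. □

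**The proof of Corollary 2.4.** (i) Theorem 2.1, with $\mathcal T=[0,T]$ and $\mathcal E=\{\iota>c_\theta\}$, bounds the upper limit by $P(\iota\le c_\theta)$. For the lower limit, test whether the tracker ever reports. Theorem 2.2 gives the bound $P(\iota\le c)$ for every $c<c_\theta$.

(ii) Let $y_*$ maximize $g$. For small $r$, the square of half-side $3r$ centred at $(y_*,x_0)$ is opaque. Perturb $\sigma$ slightly on $(x_0-r,x_0+r)$, changing its value at $x_0$ and keeping the square opaque. Fix a small $t_*>0$. Let $\mathcal E$ be the event that the path stays in the open square on $[0,t_*]$, that $X$ crosses $x_0$ during this time, and that $X<x_0-r$ on $[t_*,T]$.

The conditions on $[0,t_*]$ define a nonempty open set of paths. Under both models, the law of $\zeta_{t_*}$ restricted to this set has a positive density almost everywhere on the same open set of endpoints. For the auxiliary diffusions, this follows by changing variables in the flow and using the full support of Wiener measure. It passes to the true diffusions by equivalence.

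After $t_*$ the two models coincide as long as $X<x_0-r$. Hence the two measures $P(\mathcal E,\ \omega^{[0,t_*]}\in\cdot)$ dominate a common measure whose mass is positive and independent of $n$. By Theorem 2.1, the measures $P(\mathcal E,\ \omega\in\cdot)$ have overlap at least this mass, up to $o(1)$. Since $\mathcal E\subset\mathcal C$, no estimator can converge on $\mathcal C$ to two different values under the two models. □
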